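# Divergence of Forward-Backward Splitting and Its Viscosity Variant in $\ell_p$ and $L_p$ for $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract** Kitkuan and Kumam stated that a two-step viscosity forward-backward algorithm, for the sum of an $m$-accretive and an inverse strongly accretive operator, converges strongly in every uniformly convex and uniformly smooth Banach space. We show that this fails in $\ell_p$ and $L_p[0,1]$ for each $1<p<2$, however small the upper bound on the step sizes. For every nonincreasing sequence of viscosity parameters $\alpha_n\to0$ with divergent sum, we construct an operator, a contraction with coefficient close to $1$, and oscillating step sizes bounded away from zero, for which the iterates grow at least exponentially in $\alpha_1+\dots+\alpha_n$. We also construct one operator with a unique zero, and one starting point, for which the classical forward-backward iterates grow at least like a power of $\log n$ for all step sizes bounded away from $0$ and $\infty$, including constant ones. Consequently, for $1<p<\infty$, a small bound on the steps guarantees bounded iterates in $\ell_p$ or $L_p[0,1]$ exactly when $p\ge2$.

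**MSC:** 47H06; 47H09; 47J25

**Keywords:** inclusion problem; forward-backward algorithm; viscosity approximation; inverse strongly accretive operator; counterexample

## 1. Introduction

Many models in image restoration and signal recovery minimize the sum of a smooth data term and a nonsmooth penalty. Their optimality conditions have the form

$$0\in Ax+Bx. \tag{1.1}$$

We consider (1.1) in a smooth real Banach space $E$ with normalized duality mapping $j$. The operator $A:E\to2^E$ is $m$-accretive, and $B:E\to E$ is $\alpha$-inverse strongly accretive ($\alpha$-isa):

$$\langle Bx-Bx',j(x-x')\rangle\ge\alpha\|Bx-Bx'\|^2,\qquad\forall x,x'\in E.$$

With $J_r^A=(Id+rA)^{-1}$, the forward-backward method [1–3] is

$$x_{n+1}=J^A_{r_n}(Id-r_nB)x_n,\qquad\forall n\ge1. \tag{1.2}$$

Its usual analysis rests on the inequality

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+c_E\|y\|^2, \tag{1.3}$$

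which characterizes $2$-uniformly smooth spaces [4]. As observed by Aoyama, Iiduka and Takahashi [5], it makes $Id-rB$ nonexpansive for $r\le2\alpha/c_E$. Inequality (1.3) holds in $L_p$ for $2\le p<\infty$ and fails for $1<p<2$.

In 2012, López et al. [6] treated forward-backward schemes, including one of Halpern type, in uniformly convex and $q$-uniformly smooth spaces. They assumed inverse strong accretivity of order $q$, which for $q<2$ is stronger than the condition above. Viscosity versions were studied by Shehu [7] and by Shehu and Cai [8]. Contreras and Peypouquet [9] compared (1.2) with the associated evolution equation under (1.3), and recorded the extension of their results to general Banach spaces as open.

In 2022, Kitkuan and Kumam [10] proposed the algorithm

$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nJ^A_{r_n}(Id-r_nB)x_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J^A_{r_n}(Id-r_nB)y_n,\qquad\forall n\ge1,\end{cases} \tag{1.4}$$

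where $f$ is a contraction, $\alpha_n,\beta_n\in(0,1)$, and

- (i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (ii) $\liminf\beta_n>0$;
- (iii) $0<\liminf r_n<\limsup r_n<2\alpha/c_E$, for an unspecified constant $c_E$.

Their Theorem 3.1 asserts strong convergence whenever (1.1) is solvable and $E$ is uniformly convex and uniformly smooth. Its proof uses (1.3), which these hypotheses do not imply. This leaves the question of whether another proof, with smaller steps or a suitable choice of $\{\alpha_n\}$, could cover $L_p$ for $1<p<2$.

In this paper we answer this question negatively, already with $A=0$. In $\ell_p$ and $L_p[0,1]$, for every $1<p<2$, we prove two lower bounds.

- For every nonincreasing $\{\alpha_n\}$ satisfying (i), there are $B$, $f$ and arbitrarily small steps satisfying (iii) such that (1.4) gives $\|x_n\|\ge c'\exp(\gamma\sum_{m<n}\alpha_m)$ (Theorem 3.1). The steps oscillate, and the coefficient of $f$ is close to $1$.
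- For one fixed $B$ and $x_1$, the method (1.2) gives $\|x_n\|\ge c'(\log n)^\gamma$ for all steps bounded away from $0$ and $\infty$ (Theorem 3.2).

We know of no earlier example of unbounded forward-backward iterates with arbitrarily small steps for a solvable problem (1.1) in these spaces.

The starting point is the classical fact that the explicit Euler method adds energy to an oscillator [11]. We place a damped travelling wave on a set of small measure $w$, and pass almost all of the $p$-th power of the norm that it dissipates to other coordinates. Inverse strong accretivity requires us to give up a fraction $w^{2/p}$ of the total. Euler steps of length $h$ create a fraction of order $hw$. When $p<2$ and $w$ is small, the gain exceeds the loss. The two theorems repeat this gain infinitely often in two different ways.

## 2. Preliminaries

In Sections 2–4 we fix $1<p<2$ and put $p'=p/(p-1)$. The letters $c,C$ denote positive constants depending only on $p$. Primed constants may depend on the other data, but not on $n$ or $k$.

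We work in real $L_p$ spaces over finite or countable sets with positive weights. When infinite-dimensional, such a space is isometric to $\ell_p$. Direct sums are $\ell_p$-sums. Inequalities between vectors, and scalar functions of vectors, are understood coordinatewise.

Put $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. Then $B$ is $\alpha$-isa if and only if

$$\langle Bx-Bx',\psi(x-x')\rangle\,\|x-x'\|^{2-p}\ge\alpha\|Bx-Bx'\|^2,\qquad\forall x,x'. \tag{2.1}$$

If $B$ is $\alpha$-isa, then it is $(1/\alpha)$-Lipschitz, and $tB$ is $(\alpha/t)$-isa for $t>0$. A sum of two $\alpha$-isa operators is $(\alpha/2)$-isa.

**Lemma 2.1.** *A direct sum of $\alpha$-isa operators $B_k$ with $B_k0=0$ is $\alpha$-isa.*

*Proof.* The direct sum is well defined by the Lipschitz bound. Put $q_k=\langle B_kx_k-B_kx_k',\psi(x_k-x_k')\rangle$. By (2.1) and Hölder's inequality,

$$\sum_k\|B_kx_k-B_kx_k'\|^p\le\sum_k\Big(\frac{q_k}\alpha\Big)^{p/2}\|x_k-x_k'\|^{p(2-p)/2}\le\Big(\sum_k\frac{q_k}\alpha\Big)^{p/2}\|x-x'\|^{p(2-p)/2}.\qquad∎$$

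**Remark 2.2.** The same proof, with integrals, shows that an $\alpha$-isa operator on $\ell_p$ acts pointwise as an $\alpha$-isa operator on $L_p([0,1];\ell_p)$. This space is isometric to $L_p[0,1]$. Pointwise action also preserves contractions, positive homogeneity and uniqueness of the zero, and constant functions reproduce the orbits in $\ell_p$. It is therefore enough to construct our examples in $\ell_p$.

For $s,t\in\mathbb R$, consider the Bregman distance

$$D(s,t)=\frac{|s|^p-|t|^p}p-\psi(t)(s-t)=(p-1)\int_0^1\frac{(1-\tau)(s-t)^2}{|t+\tau(s-t)|^{2-p}}\,d\tau, \tag{2.2}$$

with $D(0,0)=0$. The next lemma is known; for the convexity see [12, 13].

**Lemma 2.3.** *The function $D$ is jointly convex on $[0,\infty)^2$. Moreover, for $(s,t)\ne(0,0)$,*

$$D(|s|,|t|)\le D(s,t),\qquad D(s,t)\ge\tfrac{p-1}2(s-t)^2\max\{|s|,|t|\}^{p-2}.$$

*Proof.* The inequalities follow from the two expressions in (2.2). The function $a^2/b$ is convex on $\mathbb R\times(0,\infty)$ and nonincreasing in $b$, and $b^{2-p}$ is concave. Hence $a^2/b^{2-p}$ is convex, and so is the integral in (2.2). ∎

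We now build the finite-dimensional operator used in both theorems. Call a pair $(w,d)\in(0,1)\times\mathbb N$ *admissible* if

$$w\le2^{-p'-1}\qquad\text{and}\qquad d^{-(2-p)(p-1)}\le\theta:=w^{2/p}. \tag{2.3}$$

Then $\theta\le w\le1/8$ and $1/d\le\theta^4$. Fix such a pair, and put

$$\mu=d^{-2},\qquad\omega=2\pi/d,\qquad\eta=1/100,\qquad K=\log(1/\theta)\ge1.$$

For $a,z\in\mathbb R$ define

$$H(a,z)=\max_{0\le\tau\le d}\big(p\tau^{p-1}a-(p-1)\tau^pz\big).$$

**Lemma 2.4.** *The function $H$ is nonnegative and positively homogeneous. It is nondecreasing in $a$, and nonincreasing and $d^p$-Lipschitz in $z$. If $z>0$ and $0\le a\le dz$, then $H(a,z)=a^pz^{1-p}$. For any two points there is $\tau\in[0,d]$ such that*

$$H(a,z)-H(a',z')=p\tau^{p-1}(a-a')-(p-1)\tau^p(z-z'). \tag{2.4}$$

*Proof.* When $z>0$ and $0\le a\le dz$, the maximum is attained at $\tau=a/z$. The left side of (2.4) lies between the values of the right side at the maximizers for the two points, so the intermediate value theorem applies. The other claims are immediate. ∎

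Let $\mathbb E$ denote the average over $l\in\mathbb Z/d\mathbb Z$. For $y\in\mathbb R^d$, indexed by this group, put

$$(Ly)_l=y_l-y_{l-1}+\mu y_l,\qquad G(y)=d^2\,\mathbb E[\psi(y)Ly]=\mathbb E|y|^p+d^2\,\mathbb ED(y_{l-1},y_l).$$

Let $\mathcal W$ be the set of waves

$$e_{a,\varphi}(l)=1+a\cos(\omega l-\varphi),\qquad0\le a\le\eta,\quad\varphi\in\mathbb R.$$

**Lemma 2.5.** *For each $e\in\mathcal W$ we have $G(e)\le2$, and there is a vector $g_e\ge0$ such that*

$$\mathbb E[g_ee]=G(e),\qquad|\mathbb E[g_ey]|\le G(e)^{1/p'}G(y)^{1/p},\qquad\forall y\in\mathbb R^d. \tag{2.5}$$

*Moreover,*

$$(\mathbb E|Ly|^p)^{2/p}\le C\mu\,G(y)\,(\mathbb E|y|^p)^{2/p-1},\qquad\forall y\in\mathbb R^d. \tag{2.6}$$

*Proof.* We have $|e_l-e_{l-1}|\le\eta\omega$ and $|e_{l+1}-2e_l+e_{l-1}|\le\eta\omega^2$. By (2.2), $D(s,t)\le(s-t)^2$ for $s,t\ge1/2$. Hence $G(e)\le(1+\eta)^2+4\pi^2\eta^2\le2$.

Let $pg_e$ be the gradient of $G$ at $e$ for the pairing $\mathbb E$. Since $t^{p-1}$ is concave,

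$$\begin{aligned}pg_e(l)&=pe_l^{p-1}+d^2\big[e_l^{p-1}-e_{l+1}^{p-1}+(p-1)e_l^{p-2}(e_l-e_{l-1})\big]\\&\ge e_l^{p-2}\big[pe_l-(p-1)d^2(e_{l+1}-2e_l+e_{l-1})\big]\\&\ge e_l^{p-2}\big[1-\eta-4\pi^2\eta\big]>0.\end{aligned}$$

As $G$ is homogeneous of degree $p$, Euler's identity gives $\mathbb E[g_ee]=G(e)$. By Lemma 2.3, $G$ is convex on the positive cone and $G(|y|)\le G(y)$. Thus, for $t>0$,

$$t^pG(y)\ge G(t|y|)\ge pt\,\mathbb E[g_e|y|]-(p-1)G(e).$$

For $y\neq0$, take $t^p=G(e)/G(y)$ and use $g_e\ge0$. This proves (2.5).

The lower bound in Lemma 2.3 and Hölder's inequality give

$$\mathbb E|y_l-y_{l-1}|^p\le C\big(\mathbb ED(y_{l-1},y_l)\big)^{p/2}(\mathbb E|y|^p)^{1-p/2}.$$

Since $\mathbb ED(y_{l-1},y_l)\le\mu G(y)$ and $\mathbb E|y|^p\le G(y)$, we obtain (2.6). ∎

Let $X=X(w,d)$ be $\mathbb R\times\mathbb R^d$ with norm given by $\|(s,y)\|^p=|s|^p+w\mathbb E|y|^p$. For $x=(s,y)$ put

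$$\mathcal Lx=(\mu s,Ly),\qquad F(x)=|s|^p+wG(y),\qquad\rho(x)=\sup_{e\in\mathcal W}\frac{s+w\mathbb E[g_ey]}{(1+wG(e))^{1/p'}}.$$

Then $\langle\mathcal Lx,\psi(x)\rangle=\mu F(x)$ and $\|\mathcal L\|\le3$. Also put

$$v_\varphi=\frac{(1,e_{\eta,\varphi})}{\|(1,e_{\eta,0})\|},\qquad v=v_0.$$

**Lemma 2.6.** *The function $\rho$ is order preserving and positively homogeneous, and $\rho(1,e)=F(1,e)^{1/p}$ for $e\in\mathcal W$. If $x-x'=(s,y)$, then*

$$|\rho(x)-\rho(x')|^p\le\min\Big\{F(s,y),\ (1+2^{p'}w)\big(|s|^p+\tfrac w2G(y)\big)\Big\}. \tag{2.7}$$

*For $0\le h\le1/4$ and $\varphi,\varphi'\in\mathbb R$,*

$$v_\varphi\ge(1-|\varphi-\varphi'|)v_{\varphi'},\qquad(Id-h\mathcal L)v_\varphi\ge(1-2h\mu)v_{\varphi+h\omega},\qquad\|v_\varphi\|\ge1-\omega. \tag{2.8}$$

*Proof.* Order preservation follows from $g_e\ge0$. By (2.5) and Hölder's inequality, for $t\in\{1,2\}$,

$$|s+w\mathbb E[g_ey]|\le\big(1+t^{p'-1}wG(e)\big)^{1/p'}\big(|s|^p+\tfrac wtG(y)\big)^{1/p}.$$

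This gives (2.7), and in particular $\rho\le F^{1/p}$. Equality holds at $(1,e)$, by choosing $e$ in the supremum.

The first inequality in (2.8) follows from $|e_{\eta,\varphi}-e_{\eta,\varphi'}|\le\eta|\varphi-\varphi'|$. It implies the third, because $\|v_\varphi\|$ is $\omega$-periodic in $\varphi$. For the second, write

$$(Id-hL)e_{\eta,\varphi}=(1-h)e_{\eta,\varphi}+he_{\eta,\varphi+\omega}-h\mu e_{\eta,\varphi}.$$

By the error bound for linear interpolation, the sum of the first two terms differs from $e_{\eta,\varphi+h\omega}$ by at most $h\eta\omega^2/2\le h\mu/5$. It remains to note that $1/5+1+\eta\le2(1-\eta)$. ∎

**Definition 2.7.** Let $Y$ be a finite-dimensional weighted $L_p$ space, and let $u\in Y$ satisfy $u\ge0$ and $\|u\|=1$. The *transfer operator* with source $X$ and target $(Y,u)$ is

$$M(x,z)=\big(\mathcal Lx,\ -(1-\theta)\mu H(\rho(x)u,z)\big),\qquad(x,z)\in X\oplus Y.$$

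**Remark 2.8.** Let $0\le h\le1/4$. The matrix $Id-h\mathcal L$ is nonnegative, with diagonal entries at least $1/2$. Each coordinate of $h(1-\theta)\mu H(\rho(x)u,z)$ is nondecreasing in $x$, and is $\frac14$-Lipschitz in the corresponding coordinate of $z$. Now let $T$ be a sum of transfer operators in which each coordinate belongs to at most one source and at most one target. It follows that $Id-hT$ is order preserving and positively homogeneous.

The next lemma holds with a constant independent of $w$, $d$, $Y$ and $u$.

**Lemma 2.9.** *There is $\nu=\nu(p)>0$ such that every transfer operator is $\nu$-isa. Moreover, $\langle M(x,z),\psi(x,z)\rangle\ge c\theta\mu\|x\|^p$.*

*Proof.* Take two points $(x,z)$ and $(x',z')$, with difference $\Delta=((s,y),\zeta)$. Put

$$F=F(s,y),\qquad m=|\rho(x)-\rho(x')|,\qquad V=H(\rho(x)u,z)-H(\rho(x')u,z'),$$

$$q=\langle M(x,z)-M(x',z'),\psi(\Delta)\rangle=\mu F-(1-\theta)\mu\langle V,\psi(\zeta)\rangle.$$

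At each coordinate of $Y$ choose $\tau$ as in (2.4), and put $a=mu$ and $b=\tau|\zeta|$. Then

$$|V|\le2d^{p-1}(a+b),\qquad V\psi(\zeta)\le W:=pab^{p-1}-(p-1)b^p\le a^p,$$

where the last step is Young's inequality. The function $2a^p-W$ is continuous, homogeneous of degree $p$, and positive on $[0,\infty)^2\setminus\{0\}$. Since $\theta\le1/2$,

$$a^p-(1-\theta)W\ge\theta(2a^p-W)\ge c\theta(a^p+b^p).$$

We integrate over $Y$ and use $m^p\le F$. This gives

$$q\ge\mu(F-m^p)\qquad\text{and}\qquad q\ge c\theta Z,\quad\text{where }Z=\mu(F+\|b\|^p). \tag{2.9}$$

Taking $(x',z')=0$ proves the second assertion.

For the first assertion, we bound the square of each of the three components of $M(x,z)-M(x',z')$ by $Cq\|\Delta\|^{2-p}$.

Since $\|\mathcal L\|\le3$ and $\mu d^p\le1$, we have $Z\le4\|\Delta\|^p$. By (2.3) and (2.9),

$$\|\mu V\|^p\le C(\mu d^p)^{p-1}Z\le C\theta Z\le C\min\{q,\|\Delta\|^p\}.$$

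Hence $\|\mu V\|^2\le Cq\|\Delta\|^{2-p}$. Next,

$$(\mu s)^2\le\theta\mu s^2\le\theta Z\|\Delta\|^{2-p}\le Cq\|\Delta\|^{2-p}. \tag{2.10}$$

Finally, (2.6) gives

$$(w\mathbb E|Ly|^p)^{2/p}\le C\mu wG(y)\,(w\mathbb E|y|^p)^{2/p-1}. \tag{2.11}$$

Suppose that $G(y)\le2^{p'+3}|s|^p$. As $\mathbb E|y|^p\le G(y)$, the right side of (2.11) is at most $C\theta\mu s^2$, and (2.10) applies. In the opposite case, (2.7) and $2^{p'}w\le1/2$ give

$$F-m^p\ge\tfrac w4G(y)-2^{p'}w|s|^p\ge\tfrac w8G(y).$$

Then $\mu wG(y)\le8q$ by (2.9), and the right side of (2.11) is again at most $Cq\|\Delta\|^{2-p}$. ∎

The last lemma shows that Euler steps deliver more to the target than the source contained.

**Lemma 2.10.** *There is $c_1=c_1(p)\in(0,1)$ with the following property. Let $0<h_*\le1/4$, and let $(w,d)$ be admissible with*

$$\theta\le\delta:=c_1wh_*. \tag{2.12}$$

*Let $h_n\in[h_*,1/4]$ for $n\ge0$, and put $t_n=\sum_{m<n}h_m$. For any $\varphi$, define*

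$$P_0=(v_\varphi,0),\qquad P_{n+1}=(Id-h_nM)P_n.$$

*Then $P_n=(x_n,\zeta_nu)$ with $x_n\ge0$, $\zeta_n\ge0$ and $\|P_n\|\ge1/2$. Moreover, $\zeta_n\ge1+\delta$ whenever $t_n\ge Kd^2$.*

Condition (2.12) reads $w^{2/p-1}\le c_1h_*$. Since $p<2$, it holds for all small $w$.

*Proof.* The operator $L$ multiplies constants by $\mu$, and the character $l\mapsto\exp(i\omega l)$ by $\lambda=1-\exp(-i\omega)+\mu$. For $0\le h\le1/4$,

$$|\lambda|\ge\sin\omega\ge4/d,\qquad1-21h\mu\le|1-h\lambda|\le1-h\mu.$$

Hence $x_n=(s_n,y_n)=s_n(1,e_n)$, with $0<s_n\le1$ and $e_n\in\mathcal W$. Since $s_0\ge1/2$, the oscillating part of $y_n$ has amplitude at least $\eta/4$ as long as $t_n\le d^2/42$. For these $n$ we have $\mathbb E(Ly_n)^2\ge\mu\eta^2/2$.

By the definition of $D$,

$$\|x_{n+1}\|^p\ge\|x_n\|^p-ph_n\mu F(x_n)+pw\,\mathbb ED(y_{n+1},y_n).$$

All entries of $y_n$ lie in $(0,2]$. By Lemma 2.3, the last term is therefore at least $cwh_*h_n\mu$ when $t_n\le d^2/42$. Summing, we find $c_2=c_2(p)\in(0,1)$ such that

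$$p\mu\sum_{m<n}h_mF(x_m)\ge\|x_0\|^p-\|x_n\|^p+c_2wh_*\mathbf 1_{\{t_n\ge d^2\}}. \tag{2.13}$$

By homogeneity of $H$, the target component is $\zeta_nu$, where

$$\zeta_0=0,\qquad\zeta_{n+1}=\zeta_n+(1-\theta)h_n\mu H(\rho(x_n),\zeta_n).$$

Lemma 2.6 gives $\rho(x_n)=F(x_n)^{1/p}\le2$. So, by Lemma 2.4,

$$H(\rho(x_n),\zeta_n)\ge H(\rho(x_n),\zeta_n+2/d)=F(x_n)(\zeta_n+2/d)^{1-p}.$$

Convexity of $t^p$ now yields

$$(\zeta_n+2/d)^p\ge(1-\theta)\,p\mu\sum_{m<n}h_mF(x_m). \tag{2.14}$$

From (2.13), (2.14) and (2.8),

$$(\|P_n\|+2/d)^p\ge\|x_n\|^p+(\zeta_n+2/d)^p\ge(1-\theta)(1-\omega)^p,$$

so $\|P_n\|\ge1/2$.

Put $c_1=c_2/100$ and let $t_n\ge Kd^2$. Since $\|Id-h\mathcal L\|\le1-h\mu$, we have $\|x_n\|^p\le2\theta$. Also $\|x_0\|^p\ge1-13\theta$. Using $1/d\le\theta\le\delta\le1/32$, we obtain

$$(\zeta_n+2\delta)^p\ge(1-\delta)(1+85\delta)\ge(1+3\delta)^2.$$

Thus $\zeta_n\ge1+\delta$. ∎

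## 3. Construction and divergence analysis

We begin with algorithm (1.4). Its parameters $\{\alpha_n\}$, $\{\beta_n\}$ and the bound on the steps are prescribed in advance.

**Theorem 3.1.** *Let $1<p<2$, let $E=\ell_p$ or $L_p[0,1]$, and let $R>0$. Let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy (i) and (ii), with $\{\alpha_n\}$ nonincreasing. Then there exist a $1$-isa operator $B:E\to E$ with $B0=0$, a contraction $f:E\to E$, a point $x_1\in E$, and positive steps $r_n\le R$ taking at most three values, with*

$$0<\liminf r_n<\limsup r_n,$$

*such that the sequence generated by (1.4) with $A=0$ satisfies*

$$\|x_n\|\ge c'\exp\Big(\gamma\sum_{m<n}\alpha_m\Big),\qquad\forall n\ge1,$$

*for some $c',\gamma>0$.*

*Proof.* The iteration will alternate between two phases. In the first, the steps are very short and $f$ moves a scalar coordinate into a wave. In the second, the steps are longer and $B$ moves the wave into the next scalar coordinate, with the gain of Lemma 2.10.

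**Step 1.** We choose the parameters.

Put $h=\min\{1/4,\nu R\}$ and $h_*=h\inf_n\beta_n>0$. Fix $w\le2^{-p'-1}$ satisfying (2.12), with the corresponding $\delta$ and $K$. Set

$$\varepsilon=\frac\delta{200},\qquad\xi=\varepsilon^p,\qquad\Lambda=\frac4\xi\log\frac1\varepsilon,\qquad\kappa=\Big(1-\frac\varepsilon{\Lambda+1}\Big)^{1/2},$$

$$h'=\frac{\varepsilon^2h}{8K(\Lambda+1)},\qquad h''=\varepsilon^2h'.$$

Take $N$ with $\alpha_N\le\varepsilon$. Split $\{N,N+1,\dots\}$ into consecutive intervals $I_1,J_1,I_2,J_2,\dots$ such that

$$\Lambda\le\sum_{n\in I_k}\alpha_n\le\Lambda+1,\qquad\varepsilon\le\sum_{n\in J_k}\alpha_n\le2\varepsilon.$$

Since $\{\alpha_n\}$ is nonincreasing, $|I_k|\le(\Lambda+1)|J_k|/\varepsilon$ and $|J_k|\ge\varepsilon/\alpha_N$. Put $d_k=\lfloor(h|J_k|/K)^{1/2}\rfloor$. We take $N$ so large that every $(w,d_k)$ is admissible and $2\pi/d_k\le1-\kappa$. Note that $1-\kappa\le\varepsilon$. Then

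$$Kd_k^2\le h|J_k|\le4Kd_k^2,\qquad2h'|I_k|\le\varepsilon d_k^2. \tag{3.1}$$

**Step 2.** We define $B$ and $f$.

Let $X_k=X(w,d_k)$ and $E=\bigoplus_{k\ge1}(\mathbb Ru_k\oplus X_k)$, where $\|u_k\|=1$. Let $T$ be the direct sum of the zero operator on $\mathbb Ru_1$ and the transfer operators with source $X_k$ and target $(\mathbb Ru_{k+1},u_{k+1})$. By Lemmas 2.1 and 2.9, $B=\nu T$ is $1$-isa.

Define $f$ on each summand $\mathbb Ru_k\oplus X_k$ by

$$f(z,x)=\kappa\Big((1-\xi)^{1/p}z,\ \big(|x|^p+\xi|z|^pv^p\big)^{1/p}\Big),$$

where $v\in X_k$ is the unit vector from Section 2. The reverse triangle inequality in $\ell_p^2$, applied at each coordinate, gives

$$\|f(z,x)-f(z',x')\|^p\le\kappa^p\big((1-\xi)|z-z'|^p+\|x-x'\|^p+\xi|z-z'|^p\big).$$

Hence $f$ is a contraction on $E$ with coefficient $\kappa$.

We take $r_n=h_n/\nu$ with $h_n\in\{h,h',h''\}$. Then (1.4) becomes $x_{n+1}=\Phi_nx_n$, where

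$$\Phi_n=\alpha_nf+(1-\alpha_n)U_n,\qquad U_n=(Id-h_nT)(Id-\beta_nh_nT).$$

By Remark 2.8, $\Phi_n$ is an order preserving, positively homogeneous self-map of the positive cone. We may therefore replace an iterate by any nonnegative lower bound and pull out positive factors.

Let $x_1=u_1$. Put $h_n=h$ for $n<N$ and for $n\in\bigcup_kJ_k$. For $n\le N$ we have $x_n\ge\prod_{m<n}(1-\alpha_m)u_1$.

**Step 3.** We choose the steps on $I_k$ so that the maps $\Phi_n$, $n\in I_k$, carry $u_k$ to a vector that is at least $(1-36\varepsilon)v_\varphi\in X_k$, for some $\varphi$.

Here $\mu$, $\omega$ and $v_\varphi$ refer to $X_k$. Let $\varphi_n=0$ at the first index of $I_k$. Call $n\in I_k$ *good* if $\varphi_n\bmod2\pi\in[0,\varepsilon)$, and *bad* otherwise. Define

$$h_n=\begin{cases}h'',&n\text{ good},\\h',&n\text{ bad},\end{cases}\qquad\varphi_{n+1}=\varphi_n+(1+\beta_n)h_n\omega.$$

Each increment of $\varphi_n$ is at most $\omega/2\le\varepsilon/2$. A maximal run of bad indices has length at most $7/(h'\omega)$. It is directly preceded by a run of good indices of length at least $\varepsilon/(4h''\omega)$. The ratio of these two bounds is $28\varepsilon$. Hence, for every nonincreasing sequence $b_n\ge0$,

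$$\sum_{n\in I_k\text{ good}}b_n\ge(1-28\varepsilon)\sum_{n\in I_k}b_n. \tag{3.2}$$

Put $\chi_n=(1-\varepsilon)^p$ for good $n$ and $\chi_n=0$ for bad $n$. Put also

$$\sigma_n=1-(1-\kappa^2)\alpha_n,\qquad a_n=\kappa^2\alpha_n/\sigma_n.$$

Then $\{a_n\}$ is nonincreasing, $\alpha_n/2\le a_n\le\alpha_n$, and $\sigma_n(1-a_n)=1-\alpha_n$. Starting with $z_n=1$ and $\zeta_n=0$ at the first index of $I_k$, define

$$z_{n+1}=\big(1-a_n+a_n(1-\xi)^{1/p}\big)z_n,\qquad\zeta_{n+1}=(1-a_n)\zeta_n+a_n(\zeta_n^p+\chi_n\xi z_n^p)^{1/p}.$$

Let $Q_n=z_nu_k+\zeta_nv_{\varphi_n}$. Since $H\ge0$, two applications of (2.8) give

$$U_nQ_n\ge(1-4h_n\mu)\big(z_nu_k+\zeta_nv_{\varphi_{n+1}}\big).$$

By (2.8) we also have $v^p\ge\chi_nv_{\varphi_n}^p$ and $v_{\varphi_n}\ge\kappa v_{\varphi_{n+1}}$. Therefore

$$f(Q_n)\ge\kappa^2\Big((1-\xi)^{1/p}z_nu_k+(\zeta_n^p+\chi_n\xi z_n^p)^{1/p}v_{\varphi_{n+1}}\Big).$$

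These two estimates and (3.1) yield

$$\Phi_nQ_n\ge\sigma_n(1-4h_n\mu)Q_{n+1},\qquad\prod_{n\in I_k}\sigma_n(1-4h_n\mu)\ge1-3\varepsilon. \tag{3.3}$$

Let $\bar z,\bar\zeta$ be the values of $z_n,\zeta_n$ after the last step of $I_k$. We have

$$\frac\xi p\le1-(1-\xi)^{1/p}\le\frac\xi{p(1-\xi)}.$$

The left inequality gives $\bar z\le\exp(-\xi\Lambda/4)=\varepsilon$. The right one, with Bernoulli's inequality, gives $a_n\xi z_n^p\ge(1-\xi)(z_n^p-z_{n+1}^p)$. Thus

$$\sum_{n\in I_k}a_n\xi z_n^p\ge(1-\varepsilon)^2. \tag{3.4}$$

For $\zeta\ge0$ and $0\le t\le\varepsilon^p$, concavity gives

$$(\zeta^p+t)^{1/p}-\zeta\ge\frac t{p(\zeta+\varepsilon)^{p-1}}.$$

Consequently,

$$(\zeta_{n+1}+\varepsilon)^p\ge(\zeta_n+\varepsilon)^p+\chi_na_n\xi z_n^p.$$

The sequence $a_n\xi z_n^p$ is nonincreasing. By (3.2) and (3.4),

$$(\bar\zeta+\varepsilon)^p\ge(1-\varepsilon)^{p+2}(1-28\varepsilon)\ge1-32\varepsilon.$$

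Hence $\bar\zeta\ge1-33\varepsilon$, and (3.3) proves the claim of this step.

**Step 4.** We prove the growth estimate.

For $n\in J_k$ we use $\Phi_n\ge(1-\alpha_n)U_n$ on the positive cone. The steps $\beta_nh$ and $h$ lie in $[h_*,1/4]$, and by (3.1) their sum over $J_k$ is at least $Kd_k^2$. By Lemma 2.10, the maps $\Phi_n$, $n\in J_k$, carry $v_\varphi$ to a vector that is at least $(1-2\varepsilon)(1+\delta)u_{k+1}$. Since

$$(1-36\varepsilon)(1-2\varepsilon)(1+\delta)\ge1+\delta/2,$$

induction gives $x_{\min I_k}\ge c'(1+\delta/2)^ku_k$.

Throughout $I_k$ we have $z_n\ge\prod_{m\in I_k}(1-\xi\alpha_m)\ge\exp(-2\xi(\Lambda+1))$. Throughout $J_k$ we have the bound $\|P_n\|\ge1/2$ from Lemma 2.10. Hence

$$\|x_n\|\ge c''(1+\delta/2)^k,\qquad\forall n\in I_k\cup J_k.$$

For these $n$ we have $\sum_{m<n}\alpha_m\le N+k(\Lambda+2)$. The asserted bound follows with $\gamma=\log(1+\delta/2)/(\Lambda+2)$.

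Finally, $\liminf r_n=h''/\nu<h/\nu=\limsup r_n\le R$. Remark 2.2 transfers the example to $L_p[0,1]$. ∎

The next theorem needs neither a viscosity term nor a special choice of steps.

**Theorem 3.2.** *Let $1<p<2$ and let $E=\ell_p$ or $L_p[0,1]$. There exist a positively homogeneous $1$-isa operator $B:E\to E$ with $B^{-1}(0)=\{0\}$, and a point $x_1\in E$, with the following property. Whenever $0<r\le r_n\le R<\infty$ for all $n$, the sequence $x_{n+1}=x_n-r_nBx_n$ satisfies*

$$\|x_n\|\ge c'(\log n)^\gamma,\qquad\forall n\ge2,\qquad\text{where}\quad\gamma=c\Big(\frac r{1+R}\Big)^{2/(2-p)}.$$

*Here $c>0$ depends only on $p$, and $c'>0$ depends only on $p$, $r$ and $R$.*

*Proof.* **Step 1.** We build a chain of transfer operators for a fixed $w\le2^{-p'-1}$.

Put $d_{k+1}=d_k^3$, where $d_1$ is so large that, for all $k$, the pair $(w,d_k)$ is admissible and

$$7(Kd_k^2+1)/d_{k+1}\le\theta/4. \tag{3.5}$$

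Let $X_k=X(w,d_k)$, with unit vector $v^{(k)}=v$ and operator $\mathcal L_k=\mathcal L$. On $E_w=\bigoplus_kX_k$, let $M_k$ be the transfer operator with source $X_k$ and target $(X_{k+1},v^{(k+1)})$, acting as zero on the other summands. Put $T_w=\sum_kM_k$.

The sums over even $k$ and over odd $k$ are direct sums. Hence $T_w$ is $(\nu/2)$-isa by Lemmas 2.1 and 2.9. The second assertion of Lemma 2.9 gives $\langle T_wx,\psi(x)\rangle>0$ for $x\ne0$. So $0$ is the only zero of $T_w$.

**Step 2.** We estimate an orbit of $T_w$.

Suppose that $h_n\in[h_*,1/4]$ and that (2.12) holds. Let $x_1=v^{(1)}$ and $x_{n+1}=(Id-h_nT_w)x_n$. Put $n_1=1$, and let $n_{k+1}$ be the least $n$ with $\sum_{n_k\le m<n}h_m\ge Kd_k^2$.

By (2.8), for $0\le h\le1/4$,

$$(Id-h\mathcal L_{k+1})v^{(k+1)}\ge(1-7h/d_{k+1})v^{(k+1)}.$$

Let $P=(x,\zeta v^{(k+1)})\ge0$ be supported in $X_k\oplus X_{k+1}$. Since $H\ge0$, it follows that

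$$(Id-hT_w)P\ge(1-7h/d_{k+1})(Id-hM_k)P.$$

By (3.5), the product of the factors $1-7h_n/d_{k+1}$ over $n_k\le n<n_{k+1}$ is at least $1-\delta/4$.

Assume that $x_{n_k}\ge\Gamma v^{(k)}$ with $\Gamma>0$. Remark 2.8 and Lemma 2.10 then give $\|x_n\|\ge\Gamma/4$ for $n_k\le n\le n_{k+1}$, and

$$x_{n_{k+1}}\ge\Gamma(1-\delta/4)(1+\delta)v^{(k+1)}\ge\Gamma(1+\delta/2)v^{(k+1)}.$$

By induction, $\|x_n\|\ge\frac14(1+\delta/2)^{k-1}$ for $n_k\le n\le n_{k+1}$.

We have $n_{k+1}\le1+k(Kd_k^2+1)/h_*$ and $\log d_k=3^{k-1}\log d_1$. So $\log n_{k+1}\le C'3^k$. Since $\log_3(1+\delta/2)\ge\delta/4$, we obtain

$$\|x_n\|\ge c'(\log n)^{\delta/4}. \tag{3.6}$$

**Step 3.** We combine countably many chains.

For integers $a\ge0$ and $b\ge p'+1$, take a copy of $E_{2^{-b}}$ with the operator $2^{-a-1}\nu T_{2^{-b}}$ and the starting point $2^{-a-b}v^{(1)}$. Let $E$, $B$ and $x_1$ be their direct sums. Then $B$ is positively homogeneous and $1$-isa, and $B^{-1}(0)=\{0\}$.

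Given $r$ and $R$, choose the least $a$ with $2^{-a-1}\nu R\le1/4$, and put $h_*=2^{-a-1}\nu r$. Then $h_*\ge cr/(1+R)$. Choose the least $b\ge p'+1$ for which $w=2^{-b}$ satisfies (2.12). Then $w\ge ch_*^{p/(2-p)}$, so $\delta\ge ch_*^{2/(2-p)}$. Apply (3.6) to the summand $(a,b)$, with $h_n=2^{-a-1}\nu r_n$. Remark 2.2 covers $L_p[0,1]$. ∎

When $\sum\alpha_n$ diverges slowly, this operator also makes (1.4) diverge, even if $f$ maps every point to the solution.

**Corollary 3.3.** *Let $E$, $B$ and $x_1$ be as in Theorem 3.2, and let $A=0$ and $f\equiv0$. Let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy (i), (ii) and $\sum_{m\le n}\alpha_m=o(\log\log n)$. Then, for all steps with $0<\inf r_n\le\sup r_n<\infty$, the sequence generated by (1.4) satisfies $\|x_n\|\to\infty$.*

*Proof.* Let $\{\hat x_n\}$ be the sequence of Theorem 3.2 for the steps $\beta_1r_1,r_1,\beta_2r_2,r_2,\dots$. By positive homogeneity,

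$$x_n=\prod_{m<n}(1-\alpha_m)\,\hat x_{2n-1}.$$

The product equals $(\log n)^{-o(1)}$, while $\|\hat x_{2n-1}\|\ge c'(\log n)^\gamma$. ∎

## 4. Examples

**Example 4.1.** The image restoration experiments in [10] use $\alpha_n=1/(10n+1)$ and $\beta_n=0.1$. For these parameters and any bound on the steps, Theorem 3.1 provides $B$, $f$, $x_1$ and $\{r_n\}$ in $\ell_p$, $1<p<2$, such that

$$\|x_n\|\ge c'n^{\gamma/10}.$$

For $\alpha_n=(n+1)^{-s}$ with $0<s<1$, it provides an example with $\|x_n\|\ge c'\exp(\gamma'n^{1-s})$. The experiments in [10] themselves take place in $\ell_3$ and in Euclidean spaces, where (1.3) holds, and are not affected.

**Example 4.2.** Let

$$\alpha_n=\frac1{(n+15)\log(n+15)\log\log(n+15)}.$$

Condition (i) holds, and the partial sums are $\log\log\log n+O(1)$. By Corollary 3.3, one problem makes (1.4) diverge for every choice of $\{\beta_n\}$ and positive $\{r_n\}$ allowed by (ii) and (iii). Thus the Halpern-type statement [10, Corollary 3.2] also fails in $\ell_p$ and $L_p[0,1]$ for $1<p<2$.

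## 5. Application

We now determine the Lebesgue spaces in which a bound on the steps keeps the iterates bounded.

**Theorem 5.1.** *Let $1<p<\infty$ and let $E=\ell_p$ or $L_p[0,1]$. Consider all solvable problems (1.1) in $E$ with $A$ $m$-accretive and $B$ $1$-isa, and all starting points. The following are equivalent:*

- *(a) $p\ge2$;*
- *(b) there is $R>0$ such that every sequence (1.2) with $0<\inf r_n\le\sup r_n\le R$ is bounded;*
- *(c) there is $R>0$ such that every sequence (1.4) with a contraction $f$, conditions (i) and (ii), and $0<\inf r_n\le\sup r_n\le R$ is bounded.*

*Proof.* If $p<2$, Theorem 3.2 excludes (b) and Theorem 3.1 excludes (c).

The converse is the standard argument of [5, 6]. For $p\ge2$, inequality (1.3) holds with $c_E=p-1$ [4]. Hence $J_r^A(Id-rB)$ is nonexpansive for $0<r\le2/(p-1)$, and it fixes each solution $z$ of (1.1). This gives (b). If $f$ has coefficient $\kappa$, the iterates of (1.4) satisfy

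$$\|x_{n+1}-z\|\le\big(1-(1-\kappa)\alpha_n\big)\|x_n-z\|+\alpha_n\|f(z)-z\|.$$

So $\|x_n-z\|\le\max\{\|x_1-z\|,\|f(z)-z\|/(1-\kappa)\}$, which gives (c). ∎

**Remark 5.2.** For the operator of Theorem 3.2 and any $r>0$, the map $Id-rB$ has both a fixed point and an unbounded orbit. It is therefore not nonexpansive for any equivalent norm on $E$.

## 6. Conclusion

Uniform convexity and uniform smoothness do not suffice for the convergence of (1.2) or (1.4) with an inverse strongly accretive forward operator. In $\ell_p$ and $L_p[0,1]$, both methods can escape to infinity with arbitrarily small nonvanishing steps as soon as $1<p<2$. No nonincreasing choice of viscosity parameters satisfying (i) repairs [10, Theorem 3.1] in these spaces.

We have not shown that our growth rates are optimal. Our results also do not decide whether (1.4) converges in these spaces when $\alpha_n$ is of order $1/n$ and either the step is a small constant or $f$ is constant.
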